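# Noise and ε-equilibria in Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the common priors for which approximate equilibria survive noise in the signals. With any finite number of players, every finite game on every garbling of the signals has Harsanyi $\epsilon$-equilibria for all $\epsilon>0$ if and only if the prior is weakly continuous. In that case exact equilibria exist. Non-amenability does not account for the failures. Two players who see noisy copies of one sequence of biased coins, one copy possibly shifted by one place, have a finite game without $\epsilon$-equilibria, however small the noise. If the coins are indexed and shifted by a finitely generated free group, then with any positive amount of noise every finite game has $\epsilon$-equilibria.

**Key words**: Bayesian games, approximate equilibria, garbling, amenability, random permutations

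## 1 Introduction

A player in a Bayesian game acts on a signal, and a strategy is a measurable function of that signal. A profile of strategies is a *Harsanyi $\epsilon$-equilibrium* if no player can raise her expected payoff, computed before the signals are drawn, by more than $\epsilon$. Signals are seldom observed exactly. One would therefore like to know which guarantees of existence remain valid when the signals are disturbed, and what causes the failures.

The model is due to J. Harsanyi (1967). P. Milgrom and R. Weber (1985) proved that equilibria exist when the joint law of the signals is absolutely continuous with respect to the product of its marginals. Their hypothesis makes expected payoffs jointly weakly continuous in the strategies. R. Simon (2003) found a game with no measurable equilibrium, and Z. Hellman (2014) found one in which no measurable profile is approximately optimal at every signal. Hellman's game still has Harsanyi $\epsilon$-equilibria.

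R. Simon and G. Tomkowicz (2017) removed these as well, with three players and coins indexed by a free semi-group. They later gave an example with two players (2022), and with T. Batu (2021) they studied coins indexed by a free group and observed without noise. Their explanation is that an amenable structure has "firewalls", small sets on which all mistakes can be placed, so that a counterexample should need non-amenability. For purely atomic beliefs this was confirmed by Z. Hellman and Y. Levy (2022), who obtained Harsanyi $\epsilon$-equilibria whenever the common knowledge relation is hyperfinite. Exact equilibria are known when that relation is smooth (Hellman and Levy 2017), and for finite games with nested information (R. Jacobovic, Y. Levy and E. Solan 2025).

In this paper we prove three theorems. All concern games with a common prior and finitely many players and actions.

The central one, Theorem 2, is a characterisation. A *garbling* passes each player's signal through an independent noisy channel. All games on all garblings of a prior have Harsanyi $\epsilon$-equilibria, for all $\epsilon>0$, if and only if the prior has the weak continuity used by Milgrom and Weber. So any condition on priors that is preserved by garbling and guarantees approximate equilibria already guarantees exact ones. Sufficiency is the argument of Milgrom and Weber. Necessity is what is new.

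The mechanism appears first in Theorem 1. Two players see noisy copies of a sequence of biased coins, and the second may have missed the first coin. Without noise the common knowledge relation is tail equivalence, which is hyperfinite (Dougherty, Jackson and Kechris 1994), so Harsanyi $\epsilon$-equilibria exist. With any amount of noise short of complete independence, some game has none. The semi-group here is $\mathbb N$, which is amenable.

Theorem 3 goes the other way. If the coins are indexed by a finitely generated free group and every player observes them with noise, then every game has Harsanyi $\epsilon$-equilibria. The same holds for residually finite amenable groups such as $\mathbb Z$. In the presence of noise, then, non-amenability is neither necessary nor sufficient for failure.

Section 2 defines the games. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists open questions.

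## 2 The games

An *information structure* is a probability space $\Omega$ with signals $t_1,\dots,t_n$ taking values in standard Borel spaces. Their joint law $\mu$ is the *prior*, with marginals $\mu_i$. A *finite game* consists of finite action sets and bounded measurable payoffs $u_i(\omega,a)$. A strategy is a Borel function from a player's signal to her mixed actions, and the players randomise independently. Replacing $u_i$ by its conditional expectation given all the signals changes no expected payoff. So whether all finite games have $\epsilon$-equilibria depends only on $\mu$. From now on, equilibrium always means Harsanyi equilibrium.

A *garbling* replaces each $t_i$ by a Borel function of $t_i$ and a random number $\xi_i$. The $\xi_i$ are uniform, and independent of each other and of $\Omega$.

The prior is *weakly continuous* if
$$(f^1,\dots,f^n)\mapsto E\prod_i f^i(t_i)$$
is jointly continuous on the unit balls of the spaces $L^\infty(\mu_i)$, with their weak\* topologies.

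**Coins.** Fix $p\in(0,1)$. A coin $z\in\{0,1\}$ equals $1$ with probability $p$. Put
$$\varphi(z)=\frac{z-p}{\sqrt{p(1-p)}},\qquad B=\max|\varphi|,\qquad \kappa=E\varphi^3 .$$
Then $\varphi^2=1+\kappa\varphi$, and $\kappa\ne0$ unless $p=\frac12$.

For a countable set $V$, give $\{0,1\}^V$ the product law. The functions $\varphi_S(z)=\prod_{v\in S}\varphi(z_v)$, for finite $S\subseteq V$, form an orthonormal basis of the real space $L^2$. We write $g=\sum\hat g(S)\varphi_S$ and call $|S|$ the degree. On functions of bounded degree all $L^q$ norms with $1\le q<\infty$ are equivalent, uniformly in $V$ (O'Donnell 2014, Chapters 9 and 10). Unmarked norms are $L^2$ norms.

A *$\rho$-copy* of $z$ keeps each coin with probability $\rho$ and otherwise tosses it again. The associated conditional expectation is $T_\rho\varphi_S=\rho^{|S|}\varphi_S$.

**Shift structures.** Let $G$ be a countable cancellative semi-group with identity. Nature tosses coins $x\in\{0,1\}^G$. Independently it draws a *scenario* $c$ from a finite set. The scenario specifies, for each player $i$, a message $\tau_i(c)$ and an element $g_i(c)\in G$. Player $i$ observes $\tau_i(c)$ and a $\rho$-copy $y^i$ of $(x_{g_i(c)s})_{s\in G}$. The copies are made independently. We call this a *shift structure over $G$*.

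The example of Simon and Tomkowicz (2017) is of this form, with the free semi-group on two generators, $p=\frac12$ and $\rho=1$.

The *delay structure* is the following shift structure over $\mathbb N=\{0,1,\dots\}$. There are two players and no messages. The scenario is a fair bit $d$, and $g_1=0$, $g_2=d$.

## 3 No Harsanyi $\epsilon$-equilibria

We first define a map on sequences without approximate fixed points, and then make the players compute it. The map is a variant of the constructions of Benyamini and Sternfeld (1983) and Lin and Sternfeld (1985). It is arranged to use only shifts, coordinatewise operations and inner products.

Let $e_0,e_1,\dots$ be the basis of $\ell^2=\ell^2(\mathbb N)$. Let $\sigma e_k=e_{k+1}$ and $\beta=\sigma^*+\langle\cdot,e_0\rangle e_0$. Thus $\beta$ moves every basis vector back one place, except that it fixes $e_0$. Let $P$ be the union of the segments $[e_k,e_{k+1}]$. For $a\in\ell^2$ put
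$$b_k=\Big(a_k-\Big(\sum_{|j-k|\ge2}a_j^2\Big)^{1/2}\Big)_+,\qquad r=\sum_k b_k .$$
If $b_k>0$, then $a_k>|a_j|$ whenever $|j-k|\ge2$. So $b$ is supported on two consecutive indices, and $v=b/r\in P$ when $r>0$.

Let $\lambda_0,\dots,\lambda_3$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $0,\frac13,\frac23,1$, so that $\lambda_j(j/3)=1$ and $\lambda_3=1$ on $[1,\infty)$. Define
$$\Phi(a)=\lambda_0(r)e_0+\lambda_1(r)\beta v+\lambda_2(r)v+\lambda_3(r)\sigma v .$$
The map $a\mapsto b$ is Lipschitz, and $\lambda_j(r)/r$ is continuous on $[0,\infty)$ for $j\ge1$. Hence $\Phi$ is uniformly continuous on bounded sets. Its values lie in
$$C=\bigcup_k C_k,\qquad C_k=\operatorname{conv}\{e_0,e_k,e_{k+1},e_{k+2}\}.$$

**Lemma 1:** There is $\delta>0$ such that $\|\Phi(a)-a\|\ge\delta$ for all $a\in C$.

**Proof:** Each $C_k$ is compact, and by translation the minimum over $C_k$ is the same for all $k\ge3$. So it suffices to exclude $a=\Phi(a)$.

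If $a\in P$, then $b=a$, $r=1$ and $\Phi(a)=\sigma a\neq a$. So a fixed point is not in $P$, and in particular $r>0$.

If $r\le\frac13$, then $\operatorname{supp}v\subseteq\operatorname{supp}a\subseteq\{0\}\cup\operatorname{supp}\beta v$. The largest index in the support of $v$ must then be $0$. This gives $a=e_0\in P$.

If $r>\frac13$, then $a$ is a convex combination of $v$ with $\beta v$ or with $\sigma v$. In the first case $v\notin[e_0,e_1]$, since $a\notin P$, and so $v=\sigma\beta v$. In both cases
$$a=(1-s)w+s\,\sigma w,\qquad w\in P,\quad v\in\{w,\sigma w\},\quad 0<s<1 .$$
Write $w=\alpha e_k+\gamma e_{k+1}$. Then
$$b_k\le(1-s)\alpha,\qquad b_{k+1}=(1-s)\gamma+s\alpha,\qquad b_{k+2}\le s\gamma .$$
If $b=rw$, choose $k$ so that $\alpha>0$. Then $r\le1-s$ and $b_{k+1}=r\gamma\le(1-s)\gamma$, a contradiction. If $b=r\sigma w$, choose $k$ so that $\gamma>0$, allowing $k=-1$ with $\alpha=0$. Then $r\le s$ and $b_{k+1}=r\alpha\le s\alpha$, again a contradiction. $\Box$

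For the next two lemmas there are $m\ge2$ players. Each signal $t_j$ lies in $K=\{0,1\}^{\mathbb N}$ and has the product law. There is also a scenario $c$ with countably many values. An *input* is a tuple $f=(f^1,\dots,f^m)$ of Borel functions $K\to[-B,B]$.

A *protocol* is a finite list of *estimates* $h_1,\dots,h_N$, each a function on $K$ belonging to one player. A function is *available* to player $j$ if it is a continuous function of her estimates so far and of her coin $t_j(0)$. Each new estimate of player $i$ has the form
$$h_l=E\Big[w(c)\prod_{j\ne i}\psi^j(t_j)\ \Big|\ t_i\Big], \tag{1}$$
where $w$ has finite support and $\psi^j$ is either $f^j$ or available to $j$. The estimates are uniformly bounded, and they depend uniformly continuously on $f$ in $L^2$.

A map $F$ from inputs to $L^2(K)$ is *computable by $i$* if, for every $\eta>0$, some protocol makes available to $i$ a function within $\eta$ of $F(f)$ for all $f$. Such maps are bounded and uniformly continuous. They are closed under linear combinations and uniform limits.

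**Lemma 2:** Suppose that $F$ is computable by every player, that $|F(f)|\le B$, and that $\max_j\|F(f)-f^j\|\ge\delta'>0$ for all $f$. Then some finite game has no $\epsilon$-equilibrium for some $\epsilon>0$. Its payoffs depend on the state only through the coins $t_j(0)$ and a finite partition of the scenarios.

**Proof:** Take one protocol that makes available to each $j$ a function $o^j$, with values in $[-B,B]$, within $\delta'/2$ of $F(f)$. Inductively choose compact intervals $I_l$ containing all values of the integrand in (1) when the earlier estimates lie in their intervals.

An action of player $i$ specifies, for each of her estimates $h_l$, a number $a_l$ from a finite $\eta$-net of $I_l$. Let $X_l$ be the integrand in (1), with every estimate replaced by the corresponding number and every $f^j$ replaced by $o^j$ evaluated at the action of $j$. It does not involve the action of $i$. Her payoff is $-\sum_l(a_l-X_l)^2$, summed over her estimates.

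Consider an $\eta$-equilibrium, and put $\bar h_l=E[X_l\mid t_i]$. The expected loss of $i$ is $\sum_lE(a_l-\bar h_l)^2$ plus a term she cannot affect. She could round each $\bar h_l$ to the net, so $E(a_l-\bar h_l)^2\le\eta+N\eta^2$.

Let $f^j$ be $o^j$ evaluated at the functions $\bar h_l$. By uniform continuity and induction on $l$, the distance from $\bar h_l$ to the estimate $h_l$ for the input $f$ tends to $0$ with $\eta$, uniformly over $\eta$-equilibria. Hence $\|f^j-F(f)\|\le\delta'/2+o(1)$ for all $j$. For small $\eta$ this is impossible. $\Box$

Identify $a\in\ell^2$ with the function $\sum a_k\varphi_{\{k\}}$, and let $L:L^2(K)\to\ell^2$ be the orthogonal projection. Write $ab$ for the product of functions and $a\odot b$ for the coordinatewise product of sequences. The bias of the coins enters through the identity
$$L(ab)=\kappa\,a\odot b . \tag{2}$$

We say that the players *can communicate* if the following holds for each $i$. Whenever $F^j$, for each $j\ne i$, is either $f^j$ or computable by $j$, player $i$ can compute the constants $EF^j$ and the sequences
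$$s\Big(\bigodot_{j\ne i}LF^j\Big),\qquad s\in\{\sigma^*,\mathrm{id},\sigma\}.$$

**Lemma 3:** If $p\ne\frac12$ and the players can communicate, then there is a map $F$ as in Lemma 2.

**Proof:** Call a sequence or a constant, depending on $f$, *common* if every player can compute it. The sequence $e_0$ is common, and so is any continuous function of common constants.

If a player can compute two sequences or constants, she can compute their product as functions. Indeed their eighth moments are bounded, so the products of their truncations converge uniformly in $L^2$. It follows that inner products of common sequences are common, as are products of a common constant and a common sequence.

Let $a^1,\dots,a^l$ be common sequences with $l\ge m-1$, and let $s\in\{\sigma^*,\mathrm{id},\sigma\}$. We claim that $s(a^1\odot\dots\odot a^l)$ is common. If $l\le2m-2$, give one or two factors to each of the other players, and use (2) and communication. If $l>2m-2$, first merge $m$ of the factors and use induction.

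Now let $a,a',a''$ be common sequences and $\theta$ a common constant. Let $\chi$ be a continuous function of four variables that vanishes when the first is near $0$. Write $\chi$ as the $(m-1)$-th power of the first variable times a continuous function, and approximate that function uniformly by polynomials. This shows that
$$s\big((\chi(a_k,a'_k,a''_k,\theta))_k\big)\quad\text{is common.} \tag{3}$$

Call $a$ *sparse* if the number of its non-zero coordinates is bounded independently of $f$. For sparse $a$, uniform approximation gives (3) whenever $\chi$ vanishes where its first variable is $0$. In particular $\sigma a$ and $\sigma^*a$ are then common.

It follows that $\Phi(a)$ is common for every sparse common $a$. The coordinate $b_k$ is a function of the required kind of $a_k$, $(\sigma a)_k$, $(\sigma^*a)_k$ and $\|a\|^2$. The sequence $b$ is sparse, and $r^2=\|b\|^2+2\langle b,\sigma b\rangle$.

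It remains to obtain a common sequence from the input. Player $i$ can compute
$$g^i=\bigodot_{j\ne i}Lf^j\qquad\text{and}\qquad \tilde g^i=\bigodot_{j\ne i}g^j .$$
By (2), $L(g^i\tilde g^i)=\kappa\bigodot_{j=1}^mg^j$, which is the same for all $i$. One more communication shows that the coordinatewise $(m-1)$-th power $A$ of $\bigodot_jg^j$ is common. Put $M=m(m-1)^2$ and
$$a_k=\big((A_k-\eta^M)_+\big)^{1/M},\qquad F(f)=\Phi(a).$$
The sequence $a$ is common by (3), and sparse because $A$ is bounded in $\ell^2$. So $F$ is common. Its values lie in $C$, and so are bounded by $B$ as functions.

If every $f^j$ equals the same $z\in C$, then $A_k=z_k^M$ and $\|a-z\|\le2\eta$. By Lemma 1 we can fix $\eta$ so that $\|F(z,\dots,z)-z\|\ge\delta/2$ for all $z\in C$. For an arbitrary input $f$ take $z=F(f)$. Then $\|F(z,\dots,z)-F(f)\|\ge\delta/2$. By the uniform continuity of $F$, the quantity $\max_j\|z-f^j\|$ is bounded away from $0$. $\Box$

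**Theorem 1:** Let $p\ne\frac12$ and $0<\rho<1$. On the delay structure there is a finite game with no Harsanyi $\epsilon$-equilibrium for some $\epsilon>0$. Its payoffs depend on the state only through $d$ and the first coin seen by each player.

**Proof:** We check that the players can communicate. Let $T=T_{\rho^2}$. The bit $d$ is independent of each single signal. So, with $w=2\cdot1_{d=0}$, either player obtains $Tg$ from a function $g$ of the other. Passing the result back and forth gives her any odd polynomial in $T$ applied to $g$.

The operators $E$ and $L$ are the spectral projections of $T$ at the isolated eigenvalues $1$ and $\rho^2$. They are therefore norm limits of odd polynomials in $T$.

With $w=2\cdot1_{d=1}$, the operator delivered to Player 1 acts on $\ell^2$ as $\rho^2\sigma$, and the one delivered to Player 2 acts as $\rho^2\sigma^*$. Since $T$ acts on $\ell^2$ as the scalar $\rho^2$, a sequence computable by one player is computable by the other. So both players have both shifts, and Lemmas 2 and 3 apply. $\Box$

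## 4 Garblings

We now find such a game behind every prior that is not weakly continuous. The discontinuity may be invisible to every pair of players, so we need a version of noisy copies for $m$ players.

In this section $p=\frac13$, so $B=\sqrt2$. Let $m\ge2$ and $|r|\le B^{-m}$. Let $\pi_r$ be the law on $K^m$ under which the tuples $(z^1_k,\dots,z^m_k)$ are independent over $k$, each with density $1+r\prod_j\varphi(z^j_k)$ relative to independent coins. Then
$$E_{\pi_r}\prod_jg^j(z^j)=\sum_Sr^{|S|}\prod_j\hat g^j(S). \tag{4}$$
If $|g^j|\le1$ for all $j$, then $\sum_S\prod_j|\hat g^j(S)|\le1$ by Cauchy–Schwarz. As $|r|\le\frac12$, the expression (4) is then a $1$-Lipschitz function of $r$.

For laws $\nu,\nu'$ on $K^m$, let $\operatorname{dist}(\nu,\nu')$ be the supremum of $|E_\nu\prod g^j-E_{\nu'}\prod g^j|$ over Borel functions $g^j:K\to[-1,1]$.

**Lemma 4:** Let $0<r\le B^{-m}$. There is $\eta>0$ such that every prior $\nu$ with $\operatorname{dist}(\nu,\pi_r)\le2\eta$ has a garbling on which some finite game has no $\epsilon$-equilibrium for some $\epsilon>0$.

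**Proof:** Draw independent pairs $(d_j,l_j)$, each with full support on $\{0,1\}\times\{1,2,\dots\}$. Together they form the scenario $c$. Player $j$ is shown only a $2^{-l_j}$-copy $t_j$ of $(z^j_{k+d_j})_k$.

First suppose that $\nu=\pi_r$. Each $t_j$ has the product law and is independent of $c$. Let $w$ be the normalised indicator of a scenario with $d_j=d$ for all $j\ne i$. By (4), the estimate (1) is
$$\sum_S(r2^{-l})^{|S|}\prod_{j\ne i}\hat\psi^j(S)\ \varphi_{S+d-d_i},\qquad l=\sum_jl_j ,$$
where terms with a negative index are omitted. Its norm is at most $\prod\|\psi^j\|$.

The exponent $l$ can be any integer from $m$ on. On the set $\{2^{-k}:k\ge0\}$, polynomials divisible by the $m$-th power of the variable approximate uniformly the indicator of $\frac12$, and also the indicator of $1$. So linear combinations of these estimates isolate the terms with $|S|=1$, or the term with $S=\emptyset$. The choices of $d$ and $d_i$ give the three shifts. The players can communicate, and Lemmas 2 and 3 give a finite game without $\epsilon$-equilibria.

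In this game the expected payoff of any profile is a linear combination, with fixed coefficients, of finitely many terms $E\prod g^j(z^j)$. Here $g^j(z^j)$ is the conditional probability that $(d_j,l_j)$ lies in a given cell of a finite partition, that $t_j(0)$ has a given value, and that $j$ takes a given action. Replacing $\pi_r$ by $\nu$ therefore changes all expected payoffs by $O(\eta)$. For small $\eta$ there is no $\epsilon/2$-equilibrium under $\nu$. $\Box$

The next lemma is in the spirit of the subsequence principle of Aldous (1977).

**Lemma 5:** Suppose that $\mu$ is not weakly continuous. Then there are a set $J$ of $m\ge2$ players and a number $0<r\le B^{-m}$ with the following property. For every $\eta>0$ there are a garbling of their signals into $K$ and an event $\Omega'$ of positive probability, determined by the original signals, such that the law $\nu$ of the garbled signals given $\Omega'$ satisfies $\operatorname{dist}(\nu,\pi_r)\le2\eta$.

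**Proof:** The unit balls are weak\* metrisable. So there are sequences $f^i_l\to f^i$ such that $E\prod f^i_l$ does not tend to $E\prod f^i$. Expand the product in the differences $f^i_l-f^i$. We find a non-empty set $J$ and bounded weak\* null sequences $\alpha^j_l(t_j)$, $j\in J$, whose product is not weak\* null in $L^\infty(\mu)$.

Take $J$ minimal with this property. Then $m=|J|\ge2$, and the product over every non-empty proper subset of $J$ is weak\* null. After scaling, $|\alpha^j_l|\le1/B$. After passing to a subsequence, $\prod_J\alpha^j_l$ converges weak\* to a function $R\ne0$ with $|R|\le B^{-m}$. After changing the sign of one sequence if necessary, the essential range of $R$ contains some $r>0$. Put $\Omega'=\{|R-r|<\eta\}$.

Given $t_j$, player $j$ receives independent bits $z^j_k$, with density $1+\alpha^j_{l(k)}(t_j)\varphi$ relative to a coin. We choose $l(0),l(1),\dots$ inductively.

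Let $g^j:K\to[-1,1]$ depend on finitely many coordinates. Let $Y_k$ be the expectation of $\prod g^j$ given $\Omega'$ when, conditionally on the original signals, the coordinates below $k$ come from the garbling and the remaining ones from $\pi_R$. For large $k$ this equals $E_\nu\prod g^j$. Also $|Y_0-E_{\pi_r}\prod g^j|\le\eta$, by the Lipschitz property of (4).

The two densities at coordinate $k$ differ by
$$\sum_{\emptyset\ne I\subseteq J}\Big(\prod_{j\in I}\alpha^j_{l(k)}-R\,1_{I=J}\Big)\prod_{j\in I}\varphi(z^j_k).$$
Sum over the values of the bits with index at most $k$. This writes $Y_{k+1}-Y_k$ as a sum of terms
$$E\Big[\Big(\prod_{j\in I}\alpha^j_{l(k)}-R\,1_{I=J}\Big)\,D\ \chi(R)\ \Big|\ \Omega'\Big],$$
whose number depends only on $k$ and $m$. Here $D$ belongs to a finite set of bounded functions determined by $l(0),\dots,l(k-1)$. The function $\chi$ has the form (4), so it is $1$-Lipschitz and bounded by $1$.

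By the Arzelà–Ascoli theorem, all the functions $1_{\Omega'}D\chi(R)$ lie in a compact subset of $L^1(\mu)$ that depends neither on the $g^j$ nor on $l(k)$. Bounded weak\* convergence is uniform on such a set. So we can choose $l(k)$ with $|Y_{k+1}-Y_k|\le\eta2^{-k-1}$ for all choices of the $g^j$.

This proves the required bound for functions of finitely many coordinates. It extends to Borel functions by approximation in $L^1$ of the sum of the two laws. $\Box$

**Theorem 2:** For every prior on finitely many standard Borel signal spaces the following are equivalent.

(i) On every garbling, every finite game has a Harsanyi $\epsilon$-equilibrium for every $\epsilon>0$.

(ii) On every garbling, every finite game has a Harsanyi equilibrium.

(iii) The prior is weakly continuous.

**Proof:** Assume (iii). Taking the conditional expectation, given $t_i$, of a function of the garbled signal is weak\* continuous. Since the garblings of different players are independent, every garbled prior is weakly continuous too. A payoff can be approximated in $L^1$ by linear combinations of products of bounded functions of single signals. So expected payoffs are jointly continuous on the weak\* compact convex sets of strategies. They are affine in each strategy, and the Fan–Glicksberg theorem gives (ii). Clearly (ii) implies (i).

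If (iii) fails, take $J$ and $r$ from Lemma 5, then $\eta$ from Lemma 4, and then the garbling and the event $\Omega'$ from Lemma 5. Follow this garbling by that of Lemma 4, and multiply the payoffs of its game by $1_{\Omega'}$. Give each player outside $J$ a single action. Expected payoffs are those under $\nu$, multiplied by the probability of $\Omega'$. So (i) fails. $\Box$

When (iii) fails, the garbling can be made to leave every signal unchanged with probability as near to $1$ as we wish. Apply it to each player independently with small probability, tell her whether this has happened, and make all payoffs zero unless it has happened to everyone.

## 5 Harsanyi $\epsilon$-equilibria on free groups

Theorem 2 does not say that a prior which is not weakly continuous must itself fail. Shift structures over infinite groups, with $\rho>0$ and at least two players, are not weakly continuous, because distant coins remain correlated between the players. We now show that many of them have $\epsilon$-equilibria.

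The plan is to solve the game on a finite set on which the group acts, and to carry the solution back. Noise makes this possible, because only functions of bounded degree matter, and these have few limiting laws.

Let $V_N$ be countable sets. All limits in $N$ are taken along a fixed non-principal ultrafilter. Let $H_k$ be the Hilbert space of $L^2$-bounded sequences of functions on $\{0,1\}^{V_N}$ that are homogeneous of degree $k$, modulo null sequences. Put $H_{\le D}=H_0\oplus\dots\oplus H_D$. By the equivalence of norms, multiplication $H_{\le D}\times H_{\le D'}\to H_{\le D+D'}$ is continuous.

A *point* is a sequence $v=(v_N)$ with $v_N\in V_N$, taken modulo the ultrafilter. It defines an element $\varphi_v\in H_1$. Let $Q_1\subseteq H_1$ be the orthogonal complement of all the $\varphi_v$. For $k\ge2$, let $Q_k$ consist of the elements of $H_k$ orthogonal to all products $fg$ with $f\in H_j$, $g\in H_{k-j}$ and $0<j<k$.

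Such a product differs from its part of degree $k$ by an element of $H_{\le k-1}$. By induction, therefore, $H_{\le D}$ is the closed span of the products, of total degree at most $D$, of the $\varphi_v$ and of elements of the $Q_k$.

By a *family of fields* we mean random elements $z^1,\dots,z^l$ of $\{0,1\}^{V_N}$ such that the tuples $(z^1_v,\dots,z^l_v)$ are independent over $v$, with one fixed law whose marginals are coins. The decomposition above is related to that of De and Servedio (2014). The next lemma is a version of the central limit theorem of de Jong (1990).

**Lemma 6:** Take a family of fields, finitely many points, and finitely many $q_\alpha\in Q_{k_\alpha}$. The variables $q_\alpha(z^j)$ converge in law to a centred Gaussian family, independent of the coins at the given points. The covariance of $q_\alpha(z^j)$ and $q_{\alpha'}(z^{j'})$ is
$$\langle q_\alpha,q_{\alpha'}\rangle\,\big(E\varphi(z^j_v)\varphi(z^{j'}_v)\big)^{k_\alpha}.$$

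**Proof:** Write $q\in Q_k$ as a symmetric tensor on $V_N^k$ that vanishes when two indices agree. By the definition of $Q_k$, its operator norm as a $V_N^j\times V_N^{k-j}$ matrix tends to $0$ for $0<j<k$. Also $\sup_v\|q(v,\cdot)\|\to0$, including when $k=1$. So we may delete all terms that involve the given points, which gives the independence.

Expand a mixed moment in joint cumulants of the variables $\varphi(z^j_v)$. We get a sum over partitions of the index positions of the tensors. Each term is a fixed constant times a sum of products of tensor entries, in which the indices of each block are set equal. Only blocks of size at least two, with at most one position from each tensor, contribute. Any such sum is bounded by the product of the norms of the tensors, by Hölder's inequality applied to one index at a time.

Suppose that a block meets three or more tensors. Fixing its index $v$ bounds the term by a constant times $\sum_v\prod\|q_\alpha(v,\cdot)\|$, where the product has at least three factors. This tends to $0$.

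Suppose that all blocks are pairs, and that some tensor shares some but not all of its indices with a second one. Contract these two first. The result has norm tending to $0$, by the bound on operator norms, and so the term tends to $0$.

The remaining terms match the tensors in pairs. Their sum is the Gaussian moment for the stated covariances, and Gaussian laws are determined by their moments. $\Box$

Let $\lambda$ denote the regular representation of a group $G$.

**Lemma 7:** Let $G$ be an infinite group that is either finitely generated and free, or countable, residually finite and amenable. There are finite $G$-sets $V_N$, with $|V_N|\to\infty$, such that:

(a) each $\gamma\ne e$ has no fixed point in $V_N$ for large $N$;

(b) for each $k\ge1$ and $\zeta\in\mathbb C[G]$, the norm of $\zeta$ on the functions of sum zero on the $k$-subsets of $V_N$ has upper limit at most $\|\lambda(\zeta)\|$.

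**Proof:** In the amenable case take the quotients by a decreasing sequence of normal subgroups of finite index with trivial intersection. Then (b) holds because every unitary representation of an amenable group is weakly contained in $\lambda$ (Bekka, de la Harpe and Valette 2008, Appendices F and G).

For a free group of rank at least two, let the generators act on $\{1,\dots,N\}$ by independent uniform permutations. We use two known results.

First, for fixed $k$, $\zeta$ and $\eta>0$, the norm in (b) is at most $\|\lambda(\zeta)\|+\eta$ with probability tending to $1$. This is the strong convergence theorem of Chen, Garza-Vargas, Tropp and van Handel (2024) for stable representations of the symmetric groups without trivial component. It extends that of Bordenave and Collins (2019).

Second, the numbers of cycles of bounded lengths in the resulting graph converge jointly to independent Poisson variables (Dumitriu, Johnson, Pal and Paquette 2013). So, with probability bounded away from $0$ for large $N$, no non-trivial word of length below a fixed bound has a fixed point.

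Any finite list of these requirements can therefore be met simultaneously. A diagonal choice, over a countable dense set of $\zeta$, completes the proof. $\Box$

Fix such a group, a shift structure over it with $\rho<1$, and a finite game. We may replace the payoffs by their conditional expectations given $c,y^1,\dots,y^n$ and then approximate them in $L^1$. So assume that they depend on the state only through $c$ and the coins $y^j_s$ with $s$ in a finite set $W\subset G$.

The same game can now be played on any countable $G$-set $V$ with a base point $o$. The coins $x$ are indexed by $V$, the signal $y^i$ is a $\rho$-copy of $(x_{g_i(c)v})_v$, and the payoffs read $y^j_{so}$ in place of $y^j_s$. The original game has $V=G$ and $o=e$.

Fix $\epsilon>0$. Choose a Lipschitz map $\mathrm{br}$ from vectors of payoffs to mixed actions that always comes within $\epsilon$ of the maximum, for example the logit response. Let $h=(h_{i,\tau,a})$ be a tuple of $L^2$ functions on $\{0,1\}^V$, indexed by player, message and action. It defines the profile in which player $j$ plays $\mathrm{br}(h_{j,\tau_j(c),\cdot}(y^j))$.

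Let $X_{i,\tau,a}$ be $1_{\tau_i(c)=\tau}$ times the payoff to $i$, at the given state, from playing $a$ against this profile. Put
$$(\mathcal R_Vh)_{i,\tau,a}=E[X_{i,\tau,a}\mid y^i].$$
The map $\mathcal R_V$ is bounded and Lipschitz in $L^2$, uniformly in $V$. No player can gain more than $O(\epsilon+\|\mathcal R_Vh-h\|)$ by deviating from the profile, with a constant depending only on the numbers of messages and actions. We need two further facts.

First, split $X_{i,\tau,a}$ according to $c$ and the values of $y^i$ on $Wo$. Given $c$ and $x$, the other signals are independent of $y^i$. So $(\mathcal R_Vh)_{i,\tau,a}$ is a sum of boundedly many terms, each a bounded function of $|W|$ coins times $T_\rho$ of a bounded function. Hence, uniformly in $V$ and $h$,
$$\text{the part of }\mathcal R_Vh\text{ of degree above }D\text{ has norm }O(\rho^{D-|W|}). \tag{5}$$

Second, let $G$ act on functions by $\gamma\varphi_S=\varphi_{\gamma S}$. We have
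$$\|\mathcal R_Vh-h\|^2=\sum_{i,\tau,a}E\big[(X_{i,\tau,a}-h_{i,\tau,a}(y^i))(X'_{i,\tau,a}-h_{i,\tau,a}(y^i))\big], \tag{6}$$
where $X'$ is a conditionally independent copy of $X$ given $y^i$. Given $c$, we can write $y^j_v=z^j_{\gamma_jv}$, where $\gamma_j=g_i(c)^{-1}g_j(c)$ and $(z^j)$ is a family of fields whose law does not depend on $c$. Duplicating it conditionally on $z^i=y^i$ gives another family of fields.

So (6) is a finite sum of expectations of continuous functions, of at most quadratic growth, of the variables $(\gamma h)(z^j)$ and the coins $z^j_{\gamma so}$. Here $s\in W$, and $\gamma$ ranges over a finite subset of $G$. The functions, this subset and the law of the fields at a site do not depend on $V$.

Now take the sets $V_N$ of Lemma 7, with any base points. They carry one variable that we must not use, the normalised sum
$$Z=|V_N|^{-1/2}\sum_v\varphi_v\in Q_1 .$$
It is $G$-invariant, and a non-amenable group has no counterpart to it. Put $Q'_1=Q_1\ominus\mathbb RZ$, and $Q'_k=Q_k$ for $k\ge2$. These spaces are $G$-invariant. Let $\mathcal A_D$ be the closed span of the products, of total degree at most $D$, of the $\varphi_v$ and of elements of the $Q'_k$.

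**Lemma 8:** For every $D>|W|$ there is $h=(h^N)$, with components in $\mathcal A_D$, such that
$$\lim_N\|\mathcal R_{V_N}h^N-h^N\|=O(\rho^{D-|W|}).$$

**Proof:** By Lemma 6, $Z$ is asymptotically standard Gaussian, and independent of the $\varphi_v$ and of the elements of the $Q'_k$. This remains true when they are evaluated on different members of a family of fields. With $\mathrm{He}_j$ the Hermite polynomials, we get an orthogonal decomposition
$$H_{\le D}=\bigoplus_{j=0}^D\mathrm{He}_j(Z)\,\mathcal A_{D-j}.$$
We show that the projection onto the summand with $j=0$ is induced by operators on the finite models.

Let $\partial_v\varphi_S=\varphi_{S\setminus\{v\}}$ if $v\in S$, and $0$ otherwise. Put $\partial=|V_N|^{-1/2}\sum_v\partial_v$. For $f$ of degree at most $D$ we have
$$\|\partial f\|^2\le\sum_v\|\partial_vf\|^2\le D\|f\|^2 .$$
Moreover
$$\partial(fg)-f\,\partial g-g\,\partial f=|V_N|^{-1/2}\sum_v(\kappa-2\varphi_v)\,\partial_vf\,\partial_vg .$$
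For bounded sequences $f,g$ of bounded degree this tends to $0$ in $L^1$, and hence in $L^2$. So $\partial$ is a derivation in the limit.

We have $\partial Z=1$ and $\partial\varphi_v=0$. Also $\partial q=0$ for $q\in Q'_k$, since $\langle\partial q,f\rangle=\langle q,Zf\rangle=0$ for all $f\in H_{k-1}$. Thus $\partial$ is differentiation with respect to $Z$, and $\partial^*\partial$ acts on the $j$-th summand as multiplication by $j$.

Let $\Pi_N$ be the projection onto degrees at most $D$, followed by the operator $(1-\partial^*\partial)_+$. Continuous functional calculus commutes with the limit. So the $\Pi_N$ induce on $H_{\le D}$ the orthogonal projection onto $\mathcal A_D$.

The map $\Pi_N\mathcal R_{V_N}$ is continuous and has bounded range in a finite dimensional space. By Brouwer's theorem it has a fixed point $h^N$. The components of $h=(h^N)$ lie in $\mathcal A_D$.

For $j\ge1$ and $f\in\mathcal A_{D-j}$ we have
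$$\lim_N E\big[X_{i,\tau,a}\,f(y^i)\,\mathrm{He}_j(Z(y^i))\big]=0 .$$
To see this, approximate $h$ and $f$ by polynomials in the generators of $\mathcal A_D$ and use the independence above. So the part of $(\mathcal R_{V_N}h^N)$ of degree at most $D$ already lies in $\mathcal A_D$, and it therefore equals $h$. The rest is bounded by (5). $\Box$

**Theorem 3:** Let $G$ be a finitely generated free group, or a countable residually finite amenable group. Let $0<p<1$ and $0\le\rho<1$. On every shift structure over $G$, every finite game has a Harsanyi $\epsilon$-equilibrium for every $\epsilon>0$.

**Proof:** If $G$ is finite this is Nash's theorem, so let $G$ be infinite. It suffices to make $\|\mathcal R_Gh-h\|$ arbitrarily small.

Take $h$ from Lemma 8 with $D$ large. At the cost of an arbitrarily small error, its components are polynomials in finitely many $\varphi_v$ and finitely many $q_\alpha\in Q'_{k_\alpha}$. All moments are bounded. So by Lemma 6 the limit of (6) is determined by these polynomials and by two kinds of data, in which $\gamma,\gamma'$ range over a finite subset of $G$:

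- which of the points $\gamma v$ coincide, with the base point counted among the $v$;
- the inner products $\langle\gamma q_\alpha,\gamma'q_{\alpha'}\rangle$.

It depends continuously on the inner products. We reproduce the data for the constant sequence $V_N=G$.

By Lemma 7(a), $G$ acts freely on the points of the finite models. It also acts freely on the points of the constant sequence, with infinitely many orbits. So the finitely many orbits involved can be mapped equivariantly and injectively to the latter, with the base point going to $e$. This reproduces the coincidences.

Each $Q'_k$ is orthogonal to $Z^k$, whose part of degree $k$ is constant on the $k$-subsets and has non-zero limiting norm. So by Lemma 7(b) the representation of $G$ on $Q'_k$ extends to the reduced $C^*$-algebra of $G$. A positive functional on a matrix algebra over that algebra is a weak\* limit of sums of vector functionals of $\lambda$. Hence the inner products above can be approximated by those of vectors in a finite multiple of $\lambda$. Separating real and imaginary parts, we may take these vectors real.

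It remains to find every finite multiple of $\lambda$ inside the space $Q_k$ of the constant sequence. For each $N$ choose $k$-subsets $S_{l,j}\subset G$, for $l,j\le N$, whose translates by the first $N$ elements of $G$ are all pairwise disjoint. Put
$$\tilde q_l=N^{-1/2}\sum_{j\le N}\varphi_{S_{l,j}} .$$
In the limit the vectors $\gamma\tilde q_l$ are orthonormal, and their coefficients tend to $0$ uniformly. For homogeneous $f,g$ of positive degrees adding up to $k$, Cauchy–Schwarz gives $|\langle\tilde q_l,fg\rangle|\le N^{-1/2}\|f\|\,\|g\|$. So $\tilde q_l\in Q_k$, as required.

Substitute the new points and vectors into the same polynomials. By Lemma 6 we obtain a sequence of tuples of functions on $\{0,1\}^G$ along which the limit of (6) is as small as we wish. A suitable member of the sequence is the required $h$. $\Box$

In particular, for $p\ne\frac12$ and $0<\rho<1$, the delay structure carries a game without $\epsilon$-equilibria, while the same structure with coins indexed by $\mathbb Z$ carries none. The game of Theorem 1 relies on the sequence of coins having a beginning.

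## 6 Conclusion: open questions

Does Theorem 1 hold for fair coins? Our proof uses the bias in (2), and we do not know whether it is needed. We also do not know whether the information structure of Simon and Tomkowicz (2017) still carries a game without $\epsilon$-equilibria when its coins are observed with noise.

Does Theorem 3 hold for every countable group? The proof applies to any group satisfying the conclusion of Lemma 7. We have not verified that conclusion for the free product $C_2*C_3$, which Simon and Tomkowicz proposed as a source of examples.

Lastly, Theorem 2 concerns a prior together with all its garblings. Is there a useful criterion for a single prior? Theorems 1 and 3 show that it would have to distinguish $\mathbb N$ from $\mathbb Z$, while treating $\mathbb Z$ and the free groups alike.
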